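# Capacity of Undercomplete Denoising Autoencoders with Tied Weights and Monotone Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two symmetric isotropic Gaussian clusters, the optimal denoiser has the form of a two-layer autoencoder with tied weights and a skip connection. We ask which other mixtures this architecture can denoise, and how many clusters it can tell apart. We consider finite mixtures with a common isotropic covariance, whose means span a fixed number $r$ of the $d$ input dimensions. Each of the $p$ hidden units may have its own nondecreasing activation. We prove that the best achievable excess error tends to one plateau value whenever $p$ and $d-p$ both diverge, and to zero when $p-d\to\infty$. The plateau vanishes at two distinct noise levels if and only if the mixture is a product measure in some orthonormal basis. For $K$ equally weighted means drawn from a smooth density in dimension $r\ge2$, at signal-to-noise ratio $\ell^2\to\infty$, the capacity on the plateau is $K\asymp\ell\log\ell$. Well below this scale the clusters are resolved. Well above it, no network of width $p<d-r$ improves asymptotically on a linear denoiser, although the optimal denoiser resolves any $K=o(\ell^r)$.

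## Introduction

The denoising autoencoder (DAE) with tied weights and a scalar skip connection was analyzed by Cui and Zdeborová [1], and has become a standard solvable model of denoising and diffusion [2–4]. One motivation for it is that the Bayes-optimal, or *oracle*, denoiser of a symmetric isotropic binary mixture has this form. In that example, the test error computed in [1] comes close to the oracle error as the number of samples grows, and the non-linearity brings a clear gain.

The formulae of [1] cover any fixed numbers of clusters and hidden units, but their comparison with the oracle stops at two clusters. One might expect that more clusters only call for more hidden units. We show that this fails for nondecreasing activations such as tanh or ReLU. The obstruction appears with three clusters, and it persists until the width essentially reaches the input dimension.

### Main contributions

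All results concern finite Gaussian mixtures with a common isotropic covariance, whose means span $r$ dimensions. Activations are nondecreasing and trainable unless stated otherwise. The lower bounds hold for every choice of parameters, hence for every training procedure and sample size. The upper bounds assert that good parameters exist.

- **Capacity.** For equally weighted random means in fixed dimension $r\ge2$, at signal-to-noise ratio $\ell^2\to\infty$, undercomplete DAEs resolve of order $\ell\log\ell$ clusters, whatever $r$. Well beyond this scale they do no better than a linear denoiser. The oracle resolves any number $o(\ell^r)$.
- **Classification.** We determine exactly when wide undercomplete DAEs are asymptotically Bayes-optimal. Orthogonal products of one-dimensional mixtures qualify at all noise levels. Any other mixture qualifies at one noise level at most.
- **Width and activation.** The best excess error has the same limit throughout the range $p\to\infty$, $d-p\to\infty$. It vanishes when $p-d\to\infty$. With the non-monotone GELU or SiLU activation, biases and gains, it can be made arbitrarily small at a width independent of $d$.

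### Related works

*Theory of denoising autoencoders* – Refs. [1–4] study what narrow tied networks learn from samples, and [6] treats linear DAEs. Closest to our question, Lee, Braun and Imaizumi [5] reach the Bayes error on polynomial curves and spheres by replacing the entrywise activation with a learnt multivariate map. Their bottleneck lower bound concerns widths below the dimension of the signal subspace, whereas ours hold far above it. Untied networks can memorize arbitrary finite sets at small noise [7, 8].

*Convex ridge functions* – A tied autoencoder is a gradient field [9]. With monotone activations, the potential of its hidden layer is a sum of convex ridge functions [10], and such sums miss some convex functions [11]. Subtracting a quadratic enlarges the class [12]. Gaussian restricted Boltzmann machines are Gaussian mixtures with constrained means and weights [13], which is essentially the easy direction of Theorem II.2(i). We are not aware of an earlier converse, or of an earlier determination of the capacity.

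*Techniques* – We use the Radon-transform description of wide networks [14], Barron's Fourier sampling [15], and the classical argument that a polytopal zonoid is a zonotope [16]. Uniform control of the projections of a random point cloud is familiar from projection pursuit [17].

## I. Setting

**Data model.** The clean sample and its noisy version are

$$x\sim\sum_{k=1}^K\rho_k\,\mathcal N(\mu_k,s^2I_d),\qquad \tilde x=\sqrt{1-\Delta}\,x+\sqrt\Delta\,\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{1}$$

The means are distinct, $\rho_k>0$, $s\ge0$ and $\Delta\in(0,1)$. We identify the span of the means with $\mathbb R^r$.

**DAE model.** A *monotone DAE* of width $p$ is a map

$$f(\tilde x)=b\,\tilde x+c+\sum_{i=1}^p w_i\,\sigma_i(w_i\cdot\tilde x),\tag{2}$$

where $b\in\mathbb R$, $c,w_i\in\mathbb R^d$, and each $\sigma_i$ is nondecreasing with at most polynomial growth. The network of [1] with such an activation is the case $c=0$, $\sigma_i=\sigma$, so our lower bounds apply to it. The freedom to choose the $\sigma_i$ includes hidden biases and nonnegative output gains, and our upper bounds use this freedom.

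**Learning metrics.** Let $\mathrm{mse}_f=\mathbb E|x-f(\tilde x)|^2$, and let $\mathrm{mse}^\star$ be its minimum over all measurable $f$. Set

$$v=(1-\Delta)s^2+\Delta,\qquad \gamma=\frac{1-\Delta}{v},\qquad b^\star=\frac{\sqrt{1-\Delta}\,s^2}{v},\qquad \kappa=\frac{\Delta}{\sqrt{v(1-\Delta)}}.$$

Let $a_k=\sqrt\gamma\,\mu_k$, and let $M=a_k$ when $x$ belongs to cluster $k$. Then $\tilde x/\sqrt v=(Y,Z')$, where $Y=M+Z\in\mathbb R^r$ and $(Z,Z')$ is a standard Gaussian vector independent of $M$.

Gaussian conditioning gives $x=b^\star\tilde x+\kappa M+e$, with $e\sim\mathcal N(0,s^2\Delta v^{-1}I_d)$ independent of $(M,\tilde x)$. Writing $f(\tilde x)=b^\star\tilde x+\kappa\,g(\tilde x/\sqrt v)$, we obtain

$$\mathrm{mse}_f=\frac{d\,s^2\Delta}{v}+\kappa^2R(f),\qquad R(f)=\mathbb E\,|g(Y,Z')-M|^2.\tag{3}$$

The first term is common to all denoisers. We study the *reduced MSE* $R(f)$, which lives on the order-one scale at which [1] compares the DAE with the oracle. Note that $f$ has the form (2) if and only if $g$ does.

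Let $R_{d,p}$ be the infimum of $R(f)$ over monotone DAEs of width $p$. There are two benchmarks. The linear denoiser for which $g$ projects onto the span of the means has $R=r$. The oracle has $R^\star=\mathbb E|m(Y)-M|^2$, where

$$m(y)=\mathbb E[M\mid Y=y]=\nabla F(y),\qquad F(y)=\log\sum_k\pi_ke^{a_k\cdot y},\qquad \pi_k=\rho_ke^{-|a_k|^2/2}.\tag{4}$$

**High-dimensional limit.** We fix the means in $\mathbb R^r$, their weights, $s$ and $\Delta$, and let $d$ and $p$ grow. Equip vector fields on $\mathbb R^r$ with the norm $\|g\|^2=\mathbb E|g(Y)|^2$. Let $\mathcal C$ be the closed convex cone generated by the constants and the *ridge fields* $y\mapsto\theta\,\sigma(\theta\cdot y)$, with $\theta$ a unit vector and $\sigma$ as in (2). Define

$$R_{\rm tied}=\min_{g\in\mathcal C}\mathbb E|g(Y)-M|^2=R^\star+\operatorname{dist}(m,\mathcal C)^2.\tag{5}$$

The identity belongs to $\mathcal C$, so $R^\star\le R_{\rm tied}\le r$.

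## II. Asymptotic results for monotone DAEs

We first show that the $r$-dimensional convex problem (5) describes all wide undercomplete networks. Proofs are given in the appendices.

**Theorem II.1 (Plateau in the width).** *If $N=d-p-r\ge1$, then*

$$R_{d,p}-R^\star\ \ge\ \frac{N}{N+r-R_{\rm tied}}\,(R_{\rm tied}-R^\star).\tag{6}$$

*For every $\delta>0$ there is a $p_0$, independent of $d$, such that $R_{d,p}\le R_{\rm tied}+\delta$ for $p\ge p_0$, and $R_{d,p}\le R^\star+\delta$ for $p\ge d+p_0$. Consequently,*

$$R_{d,p}\to R_{\rm tied}\ \text{ if } p\to\infty\text{ and }d-p\to\infty,\qquad R_{d,p}\to R^\star\ \text{ if } p-d\to\infty.$$

To decide when the plateau is optimal, say that a finitely supported positive measure *splits* if it is a convolution of finitely many finitely supported positive measures, each carried by a line. It *splits orthogonally* if these lines can be taken pairwise orthogonal. The measure $\sum_k\rho_k\delta_{\mu_k}$ splits orthogonally exactly when the mixture (1) is a product measure in some orthonormal basis.

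**Theorem II.2 (Optimally denoised mixtures).**

1. *At noise level $\Delta$, one has $R_{\rm tied}=R^\star$ if and only if $\sum_k\rho_ke^{-\gamma|\mu_k|^2/2}\delta_{\mu_k}$ splits.*
2. *If $\sum_k\rho_k\delta_{\mu_k}$ splits orthogonally, then $R_{\rm tied}=R^\star$ for every $\Delta\in(0,1)$. Otherwise, this equality holds for at most one $\Delta\in(0,1)$.*

We refer to these statements as (i) and (ii). The exceptional noise level can occur: place the means at the vertices of a non-rectangular parallelogram and take $\rho_k\propto e^{\gamma|\mu_k|^2/2}$.

The support of a measure that splits has a *zonotope*, that is, a Minkowski sum of segments, as its convex hull. Combining this with (3) and (6) gives the following.

**Corollary II.3 (Irreducible error).** *Suppose that the convex hull of the means is not a zonotope, as is the case for any $K\ge3$ affinely independent means. For each $\Delta\in(0,1)$ there is a $\Gamma>0$, independent of $d$ and $p$, such that every monotone DAE of width $p<d-r$ satisfies*

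$$\mathrm{mse}_f-\mathrm{mse}^\star\ge\Big(1-\frac r{d-p}\Big)\Gamma .$$

Our main result shows that this gap can amount to the entire benefit of non-linear denoising.

**Assumption II.4.** The dimension $r\ge2$ is fixed, and $q$ is an everywhere positive probability density on $\mathbb R^r$ in the Schwartz class, for instance a Gaussian. The weights are $\rho_k=1/K$, and $a_k=\ell u_k$ with $u_1,\dots,u_K$ drawn independently from $q$. We let $\ell\to\infty$, with $K=K(\ell)\ge r$.

The quantities $R^\star$, $R_{\rm tied}$ and $R_{d,p}$ are computed for the realized means, so they are now random.

**Theorem II.5 (Capacity).** *Under Assumption II.4, the following limits hold in probability.*

- (i) *If $K=o(\ell^r)$, then $R^\star\to0$.*
- (ii) *If $K=o(\ell\log\ell)$, then $R_{\rm tied}\to0$.*
- (iii) *If $K/(\ell\log\ell)\to\infty$, then $R_{\rm tied}\to r$. Moreover, the infimum of $R_{d,p}$ over all pairs $(d,p)$ with $p<d-r$ tends to $r$.*

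In the window $\ell\log\ell\ll K\ll\ell^r$, the oracle therefore has vanishing reduced MSE, while the best undercomplete monotone DAE only matches the linear projection. Part (iii) requires no limit in $d$.

**Example 1: Equidistant clusters.** For a fixed number of well-separated clusters, the loss appears in the error exponent.

**Proposition II.6.** *Fix $K\ge3$. Let the $a_k$ be the equally weighted vertices of a centered regular simplex of side $D$. As $D\to\infty$,*

$$\log R_{\rm tied}=-\frac{K}{2(K-1)}\cdot\frac{D^2}8+O(D),\qquad \log R^\star\le-\frac{D^2}{8}+O(\log D).$$

For three clusters, the DAE thus attains at most three quarters of the oracle exponent.

**Example 2: Grids and training sets.** A uniform cubic grid of $K=o(\ell^r)$ means in a cube of side $\ell$ splits orthogonally, and its spacing diverges. Hence $R_{\rm tied}=R^\star\to0$. The failure in Theorem II.5(iii) is therefore caused by the arrangement of the means as well as their number.

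For $s=0$ and $\mu_k=u_k$, the mixture is the empirical distribution of $K$ samples from $q$, and the oracle is the denoiser that memorizes them. Here $\ell\sim\Delta^{-1/2}$ as $\Delta\to0$. An undercomplete monotone DAE can thus memorize, in the sense that $R\to0$, only up to order $\Delta^{-1/2}\log(1/\Delta)$ samples, however many parameters it has.

## III. The roles of the skip connection and of the activation

**The skip connection is pinned.** Each hidden unit in (2) has a positive semidefinite Jacobian, so units cannot cancel one another's sensitivity to noise. Only a decrease of $b$ can do so. But $b$ also acts on at least $d-p-r$ directions seen by neither the means nor the weights, and each of them penalizes a deviation from $b^\star$. An overcomplete network can repair all these directions with linear units. This is the reason for the transition near $p=d$.

**Hidden units need empty slabs.** A threshold unit reacts to noise along an entire hyperplane. It is harmless only if a slab around that hyperplane contains almost no means. A slab of bounded width through the cloud is empty with probability $e^{-\Theta(K/\ell)}$, and there are polynomially many essentially distinct slabs. Appendix C turns this count into the scale $\ell\log\ell$.

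**Non-monotone activations.** A small region of negative slope removes the obstruction.

**Proposition III.1.** *Let $\sigma$ be GELU or SiLU. In (2), allow instead $\sigma_i(t)=\lambda_i\sigma(t+\beta_i)$ with $\lambda_i\ge0$ and $\beta_i\in\mathbb R$. For every mixture (1), noise level $\Delta$ and $\delta>0$, a width independent of $d$ suffices to achieve $R(f)\le R^\star+\delta$.*

## Conclusion

On finite mixtures with a common isotropic covariance, the binary example of [1] belongs to the only family, that of orthogonal products, for which undercomplete monotone DAEs can be optimal at all noise levels. On random mixtures of fixed latent dimension, their capacity exceeds that of a one-dimensional channel only by a logarithmic factor. Overcompleteness or a non-monotone activation restores the ability to represent the oracle.

We have not determined the error inside the critical windows $K=\Theta(\ell\log\ell)$ and $|p-d|=O(1)$. Whether gradient-based training finds the networks constructed here also remains open.

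## Appendix A: Derivation of Theorem II.1 and Proposition III.1

### A.1 Preliminaries

Throughout, $\theta$ is a unit vector and $\zeta\sim\mathcal N(0,1)$ has density $\varphi$ and tail $Q(t)=\mathbb P(\zeta>t)$. We use the bound $Q(t)\le2\varphi(t)$ for $t\ge0$.

Write $\hat\psi(\theta,t)$ for the integral of $\psi$ over the hyperplane $\{\theta\cdot y=t\}$. For smooth, rapidly decaying $\psi$, the divergence theorem gives

$$-\int_{\theta\cdot y>t}\nabla\psi(y)\,dy=\theta\,\hat\psi(\theta,t).\tag{7}$$

In particular,

$$\mathbb E\big[\theta\cdot Z\;\mathbf 1\{\theta\cdot Y>t\}\big]=\sum_k\rho_k\,\varphi(t-\theta\cdot a_k).\tag{8}$$

Truncating a nondecreasing function and approximating it by a staircase shows that $\mathcal C$ is also generated by the constants and the *steps* $\theta\,\mathbf 1\{\theta\cdot y>t\}$.

**Lemma A.1 (Dual certificate).** *Let $V\neq0$ be a square-integrable function of $(M,Z)$ with values in $\mathbb R^r$. Suppose that $\mathbb EV=0$ and that $\mathbb E[\theta\cdot V\,\mathbf 1\{\theta\cdot Y>t\}]\le0$ for all $\theta,t$. Then*

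$$\sqrt{R_{\rm tied}}\ \ge\ \mathbb E[V\cdot M]\big/\sqrt{\mathbb E|V|^2}.$$

*Proof.* The hypotheses give $\mathbb E[V\cdot g(Y)]\le0$ for all $g\in\mathcal C$. Hence $\mathbb E[V\cdot M]\le\mathbb E[V\cdot(M-g(Y))]$, and we apply Cauchy–Schwarz. ∎

### A.2 Lower bound

Let $g(y,z')=\epsilon\,(y,z')+c+\sum_iw_i\sigma_i(w_i\cdot(y,z'))$, and write $w_i=(w_i^\parallel,w_i^\perp)$. Averaging the first $r$ coordinates of $g$ over $Z'$ gives

$$\bar g(y)=\epsilon y+c^\parallel+\sum_iw_i^\parallel\,\mathbb E\,\sigma_i(w_i^\parallel\cdot y+w_i^\perp\cdot Z').$$

Averaging preserves monotonicity, so $\bar g=\epsilon\,\mathrm{id}+g_0$ with $g_0\in\mathcal C$.

The subspace of $\mathbb R^{d-r}$ orthogonal to all the $w_i^\perp$ has dimension at least $N$. The component of $g-M$ in this subspace is that of $\epsilon Z'$ plus a constant. Applying Jensen's inequality to the first $r$ coordinates, we get

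$$R(f)-R^\star\ge\|m-\bar g\|^2+N\epsilon^2.\tag{9}$$

Let $g^*$ be the projection of $m$ onto $\mathcal C$, let $V=m-g^*$, and let $G=\|V\|^2=R_{\rm tied}-R^\star$. We may assume $G>0$. Since $\mathcal C$ is a convex cone, $\langle V,g_0\rangle\le0$ and $\langle V,g^*\rangle=0$. Since $\mathrm{id}\in\mathcal C$,

$$\|\mathrm{id}-g^*\|^2\le\|\mathrm{id}-m\|^2-G=r-R_{\rm tied}.$$

It follows that

$$\sqrt G\,\|m-\bar g\|\ge\langle V,m-\bar g\rangle\ge G-\epsilon\langle V,\mathrm{id}-g^*\rangle\ge G-|\epsilon|\sqrt{G\,(r-R_{\rm tied})}.$$

Dividing by $\sqrt G$ and using Cauchy–Schwarz,

$$G\le\big(\|m-\bar g\|^2+N\epsilon^2\big)\Big(1+\frac{r-R_{\rm tied}}N\Big).$$

Together with (9), this proves (6).

### A.3 Upper bounds

By definition of $\mathcal C$, some constant plus a finite sum of monotone ridge fields on $\mathbb R^r$ has error at most $R_{\rm tied}+\delta$. It is a monotone DAE in every dimension $d\ge r$. This gives the first upper bound.

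For the second, let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and set $F_n(y)=F(y)\chi(y/n)$. The fields $\nabla F_n$ are uniformly bounded and converge pointwise to $m$, hence in norm. Fourier inversion writes $\nabla F_n$ as an integral of fields $\omega\sin(\omega\cdot y+\beta(\omega))$ against a rapidly decaying nonnegative weight. Sampling $\omega$ as in [15] yields

$$g_1(y)=\sum_{i=1}^{p_0}\theta_i\,\tau_i(\theta_i\cdot y),\qquad \|g_1-m\|^2\le\delta,\tag{10}$$

with profiles $\tau_i$ that are $L$-Lipschitz for some $L$. Regard $g_1$ as a field on $\mathbb R^d$. Then

$$g_1(y)=-p_0L\,y+\sum_{i=1}^{p_0}\theta_i\big[\tau_i(\theta_i\cdot y)+L\,\theta_i\cdot y\big]+L\Big(p_0I_d-\sum_i\theta_i\theta_i^\top\Big)y .$$

The first term is a skip connection, and the bracketed profiles are nondecreasing. The last matrix is positive semidefinite, so $d$ linear units implement it. Thus $g_1$ is a monotone DAE of width $d+p_0$. ∎

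### A.4 Non-monotone activations

GELU and SiLU are smooth and Lipschitz. They satisfy $\sigma(nt)/n\to t_+$ as $n\to\infty$, and $\sigma'(t_0)<0$ for some $t_0$. Consider the closed cone generated by the constants and the units of Proposition III.1.

By the first limit, it contains every field $\theta(\theta\cdot y-t)_+$. It also contains $-\theta\theta^\top y$, which is a positive multiple of the limit of $n\theta[\sigma(t_0+\theta\cdot y/n)-\sigma(t_0)]$. It therefore contains

$$-\theta(\theta\cdot y-t)_+=-\theta(\theta\cdot y-t)+(-\theta)(-\theta\cdot y+t)_+.$$

Hence it contains all ridge fields with piecewise linear profiles, and by closure those with Lipschitz profiles. By (10), it contains $m$. The construction takes place in $\mathbb R^r$, so the width does not depend on $d$. ∎

## Appendix B: Derivation of Theorem II.2

Splitting is invariant under dilations, so in part (i) we may work with $\pi=\sum_k\pi_k\delta_{a_k}$. If $\pi$ splits, its log-Laplace transform $F$ is an affine function plus a finite sum of convex Lipschitz ridge functions. Hence $m\in\mathcal C$.

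Conversely, suppose that $m\in\mathcal C$. We may assume $r\ge2$, since every measure on a line splits.

### B.1 A measure on hyperplanes

Choose $g_n=c_n+\int\theta\,\mathbf 1\{\theta\cdot y>t\}\,d\nu_n(\theta,t)$, with $\nu_n$ positive and finitely supported, such that $g_n\to m$. Since $Y$ has a positive continuous density, the convergence also holds in $L^1_{\rm loc}$. For $\psi\in C_c^\infty$, equation (7) gives

$$\int\theta\theta^\top\hat\psi\,d\nu_n=-\int g_n\nabla\psi^\top dy\ \longrightarrow\ \int\psi\,\nabla^2F\,dy .$$

Taking the trace, with $\psi\ge0$ equal to $1$ on a large ball, shows that the $\nu_n$ are bounded on compact subsets of $S^{r-1}\times\mathbb R$. Let $\nu$ be a vague subsequential limit. As $\hat\psi$ is continuous with compact support,

$$\int\psi\,\nabla^2F\,dy=\int\theta\theta^\top\hat\psi(\theta,t)\,d\nu(\theta,t)\qquad\text{for all }\psi\in C_c^\infty.\tag{11}$$

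### B.2 Only finitely many directions occur

Fix $u\in\mathbb R^r$ and $\psi\ge0$ with $\int\psi=1$. Apply (11) to $\int_{-T}^T\psi(y-\lambda u)\,d\lambda$ and evaluate the quadratic form at $u$:

$$\int\psi(y)\,u\cdot[m(y+Tu)-m(y-Tu)]\,dy=\int(\theta\cdot u)^2\int_{-T}^T\hat\psi(\theta,t-\lambda\,\theta\cdot u)\,d\lambda\,d\nu .$$

Let $T\to\infty$, using dominated convergence on the left and monotone convergence on the right. This gives

$$\max_ku\cdot a_k-\min_ku\cdot a_k=\int|\theta\cdot u|\,d\nu .\tag{12}$$

In particular, $\nu$ is finite.

The hyperplanes $(a_k-a_l)^\perp$, $k\ne l$, cut $\mathbb R^r$ into open convex cones, and the left side of (12) is linear on each cone. If $u,u'$ lie in the same cone, equality in the triangle inequality forces $(\theta\cdot u)(\theta\cdot u')\ge0$ on the support of $\nu$.

For such a $\theta$, the hyperplane $\theta^\perp$ therefore meets none of the open cones. It is contained in the union of the $(a_k-a_l)^\perp$, so it equals one of them. Thus $\nu$ involves only finitely many directions $\pm\theta_1,\dots,\pm\theta_n$, with the $\theta_j$ pairwise non-parallel. Equation (11) now gives

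$$F(y)=\text{affine}+\sum_{j=1}^nF_j(\theta_j\cdot y),\tag{13}$$

where each $F_j''$ is a finite positive measure. In particular, $F_j'$ has finite limits at $\pm\infty$.

### B.3 Identifying the factors

Fix $j$. Choose $u\perp\theta_j$ with $u\cdot\theta_i\neq0$ for all $i\ne j$, and let $I_j$ be the set of $k$ that maximize $u\cdot a_k$. Compute the limit of $F(y+Tu)-F(Tu)$ as $T\to\infty$, first from (4) and then from (13). The result is

$$\log\sum_{k\in I_j}\pi_ke^{a_k\cdot y}=F_j(\theta_j\cdot y)+\text{affine}.$$

The Hessian of the left side is a covariance matrix of the points $a_k$, $k\in I_j$, with positive weights. It vanishes on $\theta_j^\perp$, so these points lie on a line parallel to $\theta_j$.

Substituting in (13), $e^F$ is the exponential of an affine function times a product of Laplace transforms of collinear positive measures. By linear independence of exponentials, $\pi$ splits. This proves (i).

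### B.4 Two noise levels

Multiplication by $e^{\eta|a|^2}$ preserves orthogonal splitting for every real $\eta$, because $|a|^2$ is additive over orthogonal coordinates. Moreover, $\gamma$ is strictly decreasing in $\Delta$. Part (ii) therefore follows from (i) and the next lemma.

**Lemma B.1.** *If $\pi$ and $\pi'=e^{-\eta|a|^2}\pi$ both split, for some $\eta>0$, then $\pi$ splits orthogonally.*

*Proof.* Multiplication by the exponential of an affine function preserves splitting. We may therefore translate so that the convex hull $P$ of the common support is centered at $0$.

After merging parallel factors, $\pi$ is the image of a product measure $\bigotimes_j\pi^{(j)}$ on $\mathbb R^n$ under $a(t)=\sum_jt_j\theta_j$. The $\theta_j$ are pairwise non-parallel, and $\pi^{(j)}$ has extreme atoms $\pm h_j$ with $h_j>0$. We may assume $n\ge2$.

The edges of $P$ are translates of the segments $[-h_j,h_j]\theta_j$, and every $j$ occurs. Hence $\pi'$ has a representation with the same $\theta_j$ and $h_j$, and with some factors $\pi'^{(j)}$.

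Take an edge $e+[-h_j,h_j]\theta_j$. On its preimage, all coordinates other than $t_j$ are fixed. The restrictions of $\pi$ and $\pi'$ to this edge are thus proportional to $\pi^{(j)}$ and $\pi'^{(j)}$, so

$$\pi'^{(j)}(t_j)\propto e^{-\eta t_j^2-2\eta t_j\,e\cdot\theta_j}\,\pi^{(j)}(t_j).$$

The opposite edge gives the same relation with $-e$ in place of $e$. As $\pi^{(j)}$ has at least two atoms, $e\cdot\theta_j=0$. Hence $\pi'^{(j)}(t_j)\propto e^{-\eta t_j^2}\pi^{(j)}(t_j)$.

Now set

$$H(t)=|a(t)|^2-|t|^2=\sum_{i\ne j}t_it_j\,\theta_i\cdot\theta_j .$$

Comparing the two expressions for $\pi'(a)$ shows that the average of $e^{\eta H}$ over the fibre $\{t:a(t)=a\}$, weighted by $\bigotimes_j\pi^{(j)}$, is the same for every atom $a$ of $\pi$. Call it $e^{\eta H_0}$.

The fibre of a vertex of $P$ is a single corner of the box $\prod_j[-h_j,h_j]$, so $H=H_0$ at that corner. On the corners, $|t|^2$ is constant, and the maximum of $|a|^2$ over $P$ is attained at a vertex. Thus $H\le H_0$ at all corners. Since $H$ is affine in each coordinate, $H\le H_0$ on the whole box.

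The fibre averages then force $H=H_0$ on the support of the product measure, and in particular at every corner. Averaging $t_it_jH(t)$ uniformly over the corners gives $\theta_i\cdot\theta_j=0$ for $i\neq j$. ∎

## Appendix C: Derivation of Theorem II.5

### C.1 The oracle

The mean nearest to $Y$ lies within $2|Z|$ of $M$. Given $M$ and $Z$, the probability that another mean lies that close is at most $CK|Z|^r\ell^{-r}$, where $C$ denotes a constant depending only on $q$. The nearest-mean estimator therefore gives $\mathbb ER^\star\le CK\ell^{-r}$. This proves (i).

### C.2 Below capacity

Assume $K=o(\ell\log\ell)$. Fix $h>0$, set $T=\ell^{1/10}$, and take $\ell$ large enough that $T\ge4h$.

**The network.** For a finite set $A\subset\mathbb R$, call *blocks* the connected components of $A+[-h,h]$. Let $[t^-,t^+]$ be the block containing $t$, with $t^\pm=t$ if there is none. Define

$$\sigma_A(t)=\tfrac12\big[\max(t^-,t-T)+\min(t^+,t+T)\big].$$

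This function has the following properties.

- **(a)** It is nondecreasing, and $|\sigma_A(t)-t|\le T/2$.
- **(b)** The difference $\sigma_A(t)-t$ depends only on $A\cap[t-2T,t+2T]$. It changes sign when these points are reflected about $t$.
- **(c)** If $t\in A$, then $\sigma_A$ is $1$-Lipschitz on $[t-h,t+h]$. It is constant there if the block of $t$ is *short*, meaning contained in $[t-T+h,t+T-h]$.
- **(d)** If $z>h$, then $\sigma_{A\cup\{t\}}(t+z)\le\sigma_A(t+z)$. Indeed, the added interval leaves $(t+z)^+$ unchanged and can only lower $(t+z)^-$. The reverse inequality holds for $z<-h$.

Let $A_\theta=\{\theta\cdot a_k:1\le k\le K\}$, let $d\theta$ be the uniform probability measure on the sphere, and put

$$g(y)=r\int\theta\,\sigma_{A_\theta}(\theta\cdot y)\,d\theta .$$

By (a), Monte Carlo approximations of this integral converge in norm, so $g\in\mathcal C$.

By exchangeability, its expected error can be computed with $M=a_1$. Since $r\int\theta\theta^\top d\theta=I_r$,

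$$g(Y)-a_1=r\int\theta\,X_\theta\,d\theta,\qquad X_\theta=\sigma_{A_\theta}(\theta\cdot Y)-\theta\cdot a_1 .\tag{14}$$

We condition on $(a_1,Z)$ and write $\mathbb E'$, $\mathbb P'$ for averages over $a_2,\dots,a_K$. The error terms below are uniform in $\theta$, $a_1$ and $Z$.

**The mean.** Put $t_1=\theta\cdot a_1$, $z=\theta\cdot Z$ and $A'_\theta=\{\theta\cdot a_k:k\ge2\}$. The density of $\theta\cdot a_k$ is at most $C/\ell$, and its derivative is at most $C/\ell^2$ in absolute value.

Reflect about $t$ those projections $\theta\cdot a_k$, $k\ge2$, that fall in $[t-2T,t+2T]$. This changes their joint law by at most $CKT^2/\ell^2$ in total variation. Since $KT^3/\ell^2\to0$, properties (a) and (b) give

$$\mathbb E'\sigma_{A'_\theta}(t)=t+o(1)\ \text{ uniformly in }t,\qquad \mathbb E'\sigma_{A_\theta}(t_1)=t_1+o(1).\tag{15}$$

The second identity uses the fact that reflection about $t_1$ fixes the extra point $t_1$.

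Next, place $n=\lfloor(T-h)/(3h)\rfloor$ consecutive open intervals of length $3h$ immediately to the right of $t_1$. If the block of $t_1$ extends beyond $t_1+T-h$, each of them contains a point of $A'_\theta$. Each interval is empty with probability at least

$$(1-Ch/\ell)^K=\ell^{-o(1)}.$$

This is where the precise hypothesis $K=o(\ell\log\ell)$ is needed.

The events that two such intervals are empty are negatively correlated, because $1-p_1-p_2\le(1-p_1)(1-p_2)$ for their masses $p_1,p_2$. By Chebyshev's inequality, the probability that no interval is empty is at most $\ell^{o(1)}/n=o(1)$. The left side is treated in the same way. The block of $t_1$ is therefore short with probability $1-o(1)$.

For $|z|\le h$, property (c) and (15) now give $\mathbb E'X_\theta=o(1)$. For $z>h$, properties (a), (d) and (15) give $-o(1)\le\mathbb E'X_\theta\le z+o(1)$. The case $z<-h$ is symmetric. Altogether,

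$$|\mathbb E'X_\theta|\le|\theta\cdot Z|\,\mathbf 1\{|\theta\cdot Z|>h\}+o(1).\tag{16}$$

**The fluctuations.** The variable $X_\theta$ ranges in an interval of length $T$. By (b), it depends only on the means in the slab $S_\theta=\{a:|\theta\cdot(a-Y)|\le2T\}$. When $a_2,\dots,a_K$ are revealed in turn, the martingale increment of $X_\theta$ at step $k$ is therefore bounded in absolute value by

$$T\big(\mathbf 1\{a_k\in S_\theta\}+\mathbb P'(a_k\in S_\theta)\big).$$

Let $\vartheta\in(0,\pi)$ be the angle between $\theta$ and $\theta'$. The one- and two-dimensional marginals of $q$ are uniformly bounded, so

$$\mathbb P'(a_k\in S_\theta)\le\frac{CT}\ell,\qquad \mathbb P'(a_k\in S_\theta\cap S_{\theta'})\le\frac{CT^2}{\ell^2\sin\vartheta}.$$

Summing the expected products of the increments gives

$$|\mathrm{Cov}'(X_\theta,X_{\theta'})|\le\min\Big(T^2,\frac{CKT^4}{\ell^2\sin\vartheta}\Big)\le\frac{CT^3\sqrt K}{\ell\sqrt{\sin\vartheta}}.$$

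For $r\ge2$, the function $(\sin\vartheta)^{-1/2}$ is integrable against $d\theta\,d\theta'$. Also $T^3\sqrt K/\ell\to0$. Hence the conditional variance of (14) is $o(1)$. Combining this with (16) and Jensen's inequality,

$$\limsup_{\ell\to\infty}\mathbb ER_{\rm tied}\le r^2\,\mathbb E\big[\zeta^2\mathbf 1\{|\zeta|>h\}\big].$$

Letting $h\to\infty$ proves (ii).

### C.3 Above capacity

Assume $K/(\ell\log\ell)\to\infty$, and fix $\delta\in(0,1)$. Choose $\psi\in C_c^\infty$ with $0\le\psi\le q$ and $\int\psi\ge1-\delta$, supported in the ball of radius $L$ about $0$. The field $B=-\nabla\psi/q$ is bounded and has mean zero under $q$.

Let $\bar B$ be the average of $B(u_k)$ over those $k$ with $|u_k|\le L$, or $0$ if there are none. Set

$$B_k=(B(u_k)-\bar B)\,\mathbf 1\{|u_k|\le L\}.$$

Then $\sum_kB_k=0$, the $B_k$ are uniformly bounded, and $\bar B\to0$ in probability. We apply Lemma A.1 to

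$$V=B_k/\ell-(1+\delta)Z\qquad\text{on the event }M=a_k .$$

Clearly $\mathbb EV=0$. Write $t=\ell\tau$. By (8), the remaining hypothesis of the lemma reads $I\le(1+\delta)J$ for all $(\theta,\tau)$, where

$$I=\frac1K\sum_k\theta\cdot B_k\;Q\big(\ell(\tau-\theta\cdot u_k)\big),\qquad J=\frac\ell K\sum_k\varphi\big(\ell(\tau-\theta\cdot u_k)\big).$$

**Distant hyperplanes.** If $\tau\ge L$, every term with $B_k\ne0$ has a nonnegative argument. Since $Q\le2\varphi$ there, $I\le J$ holds term by term for large $\ell$. Both $I$ and $J$ are invariant under $(\theta,\tau)\mapsto(-\theta,-\tau)$, the former because $\sum_kB_k=0$. This covers $\tau\le-L$.

**Hyperplanes through the cloud.** For $|\tau|\le L$, the expectation of $J$ over the means is

$$\bar J=\mathbb E_\zeta\,\hat q(\theta,\tau-\zeta/\ell)\ge c_0>0,$$

with $c_0$ independent of $\theta$, $\tau$ and $\ell\ge1$. On the other hand,

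$$I=\mathbb E_\zeta\,\frac1K\sum_k\theta\cdot B_k\,\mathbf 1\{\theta\cdot u_k>\tau-\zeta/\ell\}.$$

Half-spaces form a Vapnik–Chervonenkis class. Hence empirical averages of a fixed bounded function times the indicator of a half-space converge uniformly over all half-spaces [18]. With (7) and $\psi\le q$, this gives, uniformly in $(\theta,\tau)$,

$$I=\mathbb E_\zeta\,\hat\psi(\theta,\tau-\zeta/\ell)+o_{\mathbb P}(1)\le\bar J+o_{\mathbb P}(1).\tag{17}$$

The variable $KJ/\ell$ is a sum of independent terms in $[0,1]$. For $\eta\in(0,1)$, the multiplicative Chernoff bound yields

$$\mathbb P\big(J\le(1-\eta)\bar J\big)\le\exp\big(-\eta^2c_0K/(2\ell)\big),$$

which decays faster than any power of $\ell$.

Both $J$ and $\bar J$ are Lipschitz in $(\theta,\tau)$ with constant $C\ell^2(1+K^{-1}\sum_k|u_k|)=O_{\mathbb P}(\ell^2)$. A union bound over a net of mesh $\ell^{-3}$, which has $O(\ell^{3r})$ points, gives

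$$J\ge(1-\eta)\bar J-o_{\mathbb P}(1)\qquad\text{uniformly in }\theta\text{ and }|\tau|\le L.$$

Choose $\eta$ so that $(1+\delta)(1-\eta)>1$. By (17) and $\bar J\ge c_0$, the hypothesis of Lemma A.1 holds with probability tending to one.

**End of the derivation.** Averaging over the label and $Z$, with the means fixed, we have in probability

$$\mathbb E[V\cdot M]=\frac1K\sum_kB_k\cdot u_k\to-\int u\cdot\nabla\psi\,du=r\int\psi,\qquad \mathbb E|V|^2\to(1+\delta)^2r .$$

Lemma A.1 gives $R_{\rm tied}\ge r(1-\delta)^2/(1+\delta)^2-o_{\mathbb P}(1)$. Since $\delta$ is arbitrary and $R_{\rm tied}\le r$, we conclude that $R_{\rm tied}\to r$.

Finally, (6) implies $R_{d,p}\ge R_{\rm tied}/(1+r-R_{\rm tied})$ whenever $p<d-r$, while $R_{d,p}\le r$ whenever $p\ge r$. This proves (iii). ∎

## Appendix D: Derivation of Proposition II.6

Here $r=K-1$ and $D/2\le|a_k|\le D$. The nearest-mean estimator gives $R^\star\le KD^2Q(D/2)$, which is the second claim.

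Set $h=\frac D2\sqrt{K/(2(K-1))}$. It remains to show that $\log R_{\rm tied}=-h^2/2+O(D)$.

**Upper bound.** Along $\theta_k=a_k/|a_k|$, the vertex $a_k$ projects to $|a_k|$ and all the others project to $|a_k|-2h$. The field

$$g(y)=\sum_ka_k\,\mathbf 1\{\theta_k\cdot y>|a_k|-h\}$$

belongs to $\mathcal C$, and $g(Y)=M$ unless $|\theta_k\cdot Z|\ge h$ for some $k$. Hence $R_{\rm tied}=O(D^2e^{-h^2/2})$.

**Lower bound.** If the vertices are split into groups of sizes $j$ and $K-j$, the two centroids are at distance $D\sqrt{K/(2j(K-j))}\le2h$. Thus every hyperplane either leaves all the vertices on one side, or passes within distance $h$ of a vertex.

Let $\psi\ge0$ be smooth, equal to $1$ on the ball of radius $h+1$, supported in the ball of radius $h+2$, and such that $|\nabla\psi|\le2$. Let $\varphi_r$ be the standard Gaussian density on $\mathbb R^r$, and set $W=-\nabla\psi(Z)/\varphi_r(Z)$. Then $\mathbb EW=0$ and $\mathbb E|W|^2\le e^{h^2/2+O(D)}$. By (7),

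$$\mathbb E\big[\theta\cdot W\,\mathbf 1\{\theta\cdot Y>t\}\big]=\frac1K\sum_k\hat\psi(\theta,t-\theta\cdot a_k)\ge0 .$$

If the hyperplane passes within $h$ of a vertex, this quantity is at least a constant $c_K>0$, since the corresponding section of $\{\psi=1\}$ contains a unit ball of dimension $r-1$.

Take $V=M-2DZ-(D/c_K)W$, which has mean zero. The contribution of $M$ to the hypothesis of Lemma A.1 is

$$\frac1K\sum_k\theta\cdot a_k\;Q(t-\theta\cdot a_k)\le D .$$

If the hyperplane passes within $h$ of a vertex, the term in $W$ outweighs it. If $\theta\cdot a_k\le t$ for all $k$, the term in $Z$ outweighs it, by (8) and $Q\le2\varphi$. If $\theta\cdot a_k\ge t$ for all $k$, the same holds after replacing $(\theta,t)$ by $(-\theta,-t)$, because $\mathbb EV=0$.

Lemma A.1 therefore applies, with $\mathbb E[V\cdot M]\ge D^2/4$ and $\mathbb E|V|^2\le e^{h^2/2+O(D)}$. It gives $R_{\rm tied}\ge e^{-h^2/2-O(D)}$. ∎
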